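# Sum Skips a Degree: A Short Proof That Sum-GNNs Do Not Subsume Mean and Max

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenbluth, Tönshoff and Grohe proved that, when one network must serve graphs of all sizes, Graph Neural Networks (GNNs) with Sum aggregation cannot approximate certain functions that are computed exactly with Mean or Max. Their proof tracks finite sets of polynomials in two graph parameters, $k$ and $c$.

We give a shorter proof by setting $k=c^2$. Along this curve every ReLU eventually stops switching, and the output of a Sum-GNN is either bounded or at least quadratic in $c$. The target grows linearly. This proves all four of their inapproximability theorems for Sum-GNNs, with the original graphs and targets, for both additive and multiplicative error. It also extends the graph-level separation from two input values to one.

## 1 Introduction

A message passing GNN updates the feature of each vertex by applying a neural network to that feature and to an aggregate of the neighbouring features. The usual aggregates are Sum, Mean and Max. For telling apart graphs of bounded size, Sum is as good as any of them [Xu et al., 2019]. The situation changes under *uniform* expressivity, where one network must approximate a function on graphs of all sizes. The main result of [Rosenbluth et al., 2023], which we call RTG, is that in this setting Sum-GNNs subsume neither Mean-GNNs nor Max-GNNs, and vice versa.

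The substantial direction is the limitation of Sum. Its basic example is a star whose $k$ leaves carry the feature $c$, and whose centre starts at $0$ and must output $c$. Two things make the known proof long:

1. As $(k,c)$ varies, the network switches between polynomials. One must maintain a finite set of candidates through every operation, choose $c$ to defeat the whole set, and then choose $k$ according to $c$.
2. Each of the four graph families has its own induction on the monomials that may occur, and each readout has its own limit argument.

Neither is needed. For the star, the whole proof is as follows.

> Put $k=c^2$ and let $c$ grow. A polynomial has constant sign from some point on, so a ReLU applied to it eventually returns that polynomial or zero. Inductively, every value in the network is eventually a polynomial in $c$. The centre starts with a constant and receives only multiples of $c^2$, so none of its polynomials has a linear term. Its output is therefore bounded or at least quadratic, and cannot stay close to $c$.

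### 1.1 Our Contribution

We derive the full separation from this argument, for arbitrary real weights and with no external results.

- **One curve.** On $k=c^2$ each feature is eventually a single polynomial. There are no sets of candidates and no nested limits, and the same sequence of graphs defeats every network.
- **One induction.** Lemma 4.2 covers all the graph families at once. Together with two elementary facts, Lemmas 4.1 and 4.3, it replaces the ten auxiliary lemmas behind RTG's Theorems 5.1, 5.3, 5.5 and 5.7.
- **Both errors at once.** The additive error tends to infinity, and the relative error tends to $1$ or to infinity.
- **One value is enough.** RTG's finite-domain separation for graph embeddings uses the input values $\{0,1\}$. Checking one more family gives it for featureless graphs.

Section 3 records the easy converse direction. We do not revisit RTG's other results, such as the simulation of Mean and Max on bounded inputs. Proofs are in the appendix.

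### 1.2 Related Work

The distinguishing power of GNNs was characterised in [Morris et al., 2019; Xu et al., 2019]. Uniform expressivity for classification is studied through logic in [Barceló et al., 2020; Schönherr and Lutz, 2025; Hauke and Wałęga, 2026], and surveyed in [Kuusisto and Lutz, 2026].

The closest work is RTG. The theorems, the first four graph families and their targets are theirs, as is the observation that $c$ reaches the centre only when multiplied by $k$. Their Section 6 also uses eventual polynomiality on one-parameter stars, in order to exclude targets that approach no polynomial. That criterion cannot exclude the target $c$. Our addition is the choice of a curve on which this target is precisely the missing degree. Replacing one variable by a power of another is a classical device, known as Kronecker substitution.

Polynomial descriptions of GNN outputs also appear in [Khalife and Basu, 2023; Grohe and Rosenbluth, 2024], and the method of finite candidate sets is applied to virtual nodes in [Rosenbluth et al., 2024]. We know of no other proof of the separation. Our comparison is with the full arXiv version of RTG; we have not compared with the text of the later dissertation [Rosenbluth, 2025].

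## 2 Preliminaries

The parameters $k,c$ are positive integers. *Eventually* means for all sufficiently large $c$. Polynomials and rational functions have real coefficients and may be vector-valued. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the network.

### 2.1 Graphs

Graphs are finite and undirected, and every vertex carries a real input feature. For $r\ge2$, we write
$$P(n_1,\dots,n_r;\ z_1,\dots,z_r)$$
for the following graph. It has $r$ *classes* of vertices, and class $i$ consists of $n_i$ vertices with feature $z_i$. Two vertices are adjacent exactly when their classes are consecutive. When $n_1=1$, we call the vertex of the first class $u$.

### 2.2 Feedforward Neural Networks

A feedforward neural network (FNN) is a finite acyclic circuit. Each non-input node computes an affine function of its predecessors, optionally followed by $\operatorname{ReLU}(x)=\max(0,x)$. We identify an FNN with the function it computes, which is Lipschitz continuous.

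### 2.3 Graph Neural Networks

A GNN is a finite sequence of layers. A layer consists of an FNN $F$ and a coordinatewise aggregation of multisets. It replaces the feature $x$ of each vertex by $F(x,s)$, where $s$ is the aggregate of the neighbours' features.

A $g$-GNN uses the aggregation $g$ in every layer. A $(\mathrm{Sum},g)$-GNN alternates between Sum and $g$. We call $g$ *idempotent* if $g(\{a,\dots,a\})=a$ for every positive integer $a$ and every positive number of copies. Mean and Max are idempotent.

A *readout* takes the sum or the mean of all final features and applies an FNN to the result. The plain mean readout is denoted $\operatorname{avg}$. Final outputs in this paper are scalar, and hidden dimensions are arbitrary.

### 2.4 Expressivity

A *feature transformation* assigns a number to each vertex of each input graph. A *graph embedding* assigns a number to each input graph.

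A class $\mathcal F$ of such functions *approximates* $f$, written $\mathcal F\approx f$, if for every $\varepsilon>0$ some $h\in\mathcal F$ satisfies $|h-f|\le\varepsilon$ on all inputs. Multiplicative approximation asks for $|h-f|\le\varepsilon|f|$ instead. We say $\mathcal F$ *subsumes* $\mathcal H$ over a set $T$ if, on graphs with features in $T$, it approximates everything that $\mathcal H$ approximates.

We say $h$ *misses* $f$ along a sequence of inputs if $|h-f|\to\infty$ and $|h-f|/|f|$ tends to $1$ or to $\infty$. If every member of $\mathcal F$ misses $f$, then $\mathcal F$ approximates $f$ neither additively nor multiplicatively.

## 3 Mean and Max Cannot Count

The converse direction rests on a standard observation [Xu et al., 2019; RTG, Section 3].

**Theorem 3.1.** *Neither Mean-GNNs nor Max-GNNs subsume Sum-GNNs over $\{1\}$. The same holds for graph embeddings, when the networks are followed by readouts.*

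## 4 Sum Skips a Degree

After the substitution $k=c^2$, each of our graph families has the form
$$H_c=P(n_1,\dots,n_r;\ z_1,\dots,z_r),$$
where each $n_i$ is a fixed power of $c$, possibly $c^0$, and each $z_i$ is a polynomial in $c$. Let $d_i$ be the smallest size of a class adjacent to class $i$. As a polynomial in $c$, it divides the size of every class adjacent to class $i$.

The argument has three steps. First, FNNs eventually act affinely.

**Lemma 4.1.** *Let $F$ be an FNN and let $y(c)$ be a rational function. There are a constant matrix $W$ and a constant vector $w$ such that eventually $F(y(c))=Wy(c)+w$.*

Second, whatever a vertex learns from its neighbours carries the factor $d_i$.

**Lemma 4.2.** *Run a Sum-GNN on $H_c$. For each $i$ there are constant vectors $a_i,b_i$ and a polynomial $q_i$ such that eventually every vertex of class $i$ has the final feature*
$$x_i=a_i+z_ib_i+d_iq_i. \tag{1}$$

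Third, a factor $c^2$ rules out linear growth.

**Lemma 4.3.** *Let $h(c)=O(1)+\lambda(c)\,c^2p(c)$, where $p$ is a polynomial and $\lambda(c)\ge1/3$. If $f(c)/c\to1$, then $h$ misses $f$.*

### 4.1 Unbounded Input Features

Let $A_{k,c}=P(1,k;\ 0,c)$, the star from the introduction.

**Theorem 4.4** (RTG, Theorem 5.1). *Let $f$ be a feature transformation with $f(A_{k,c})(u)=c$ for all $k,c$. Every Sum-GNN misses $f$ at $u$ along $A_{c^2,c}$. Hence Sum-GNNs $\not\approx f$.*

#### Graph Embedding

Let $B_{k,c}=P(k^2,k;\ 0,c)$.

**Theorem 4.5** (RTG, Theorem 5.3). *Let $f$ be a graph embedding with $f(B_{k,c})=\frac{kc}{k+1}$ for all $k,c$. Every Sum-GNN, followed by any readout, misses $f$ along $B_{c^2,c}$.*

**Corollary 4.6** (RTG, Corollaries 5.2 and 5.4). *Let $g$ be idempotent. Over $\mathbb N=\{0,1,\dots\}$, Sum-GNNs do not subsume $g$-GNNs, and Sum-GNNs with readouts do not subsume $\operatorname{avg}\circ\,g$-GNNs.*

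### 4.2 Finitely Many Input Features

Let $C_{k,c}=P(1,k,c;\ 1,1,1)$.

**Theorem 4.7** (RTG, Theorem 5.5). *Let $f$ be a feature transformation with $f(C_{k,c})(u)=c$ for all $k,c$. Every Sum-GNN misses $f$ at $u$ along $C_{c^2,c}$. Hence Sum-GNNs $\not\approx f$.*

#### Graph Embedding

Let $D_{k,c}=P(k^2,k^3,kc;\ 0,0,1)$. We add the featureless family $E_{k,c}=P(kc,k;\ 1,1)$.

**Theorem 4.8** (part (a) is RTG, Theorem 5.7). *Let $f$ be a graph embedding, and let $h$ be a Sum-GNN followed by any readout.*

*(a) If $f(D_{k,c})=\frac{(k^2+kc)kc}{k^3+k^2+kc}$ for all $k,c$, then $h$ misses $f$ along $D_{c^2,c}$.*

*(b) If $f(E_{k,c})=\frac{k}{c+1}$ for all $k$ and all $c\ge2$, then $h$ misses $f$ along $E_{c^2,c}$.*

**Corollary 4.9** (extending RTG, Corollaries 5.6 and 5.8). *Let $g$ be idempotent. Sum-GNNs do not subsume $(\mathrm{Sum},g)$-GNNs over $\{1\}$. Sum-GNNs with readouts do not subsume $\operatorname{avg}\circ\,(\mathrm{Sum},g)$-GNNs over $\{0,1\}$, or even over $\{1\}$.*

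## A Proofs

Each proof is preceded by a short form of its claim.

### Proofs for Section 3

**Theorem 3.1.** *Mean and Max do not subsume Sum over $\{1\}$.*

*Proof.* Consider graphs with all features $1$ and no isolated vertices. The mean and the maximum of copies of a vector equal that vector. So, layer by layer, a Mean- or Max-GNN gives all vertices of all these graphs one and the same feature. Call the final one $y$.

At the centre of $P(1,k;\ 1,1)$ the network outputs the constant $y$, whereas the Sum layer $(x,s)\mapsto s$ outputs $k$. On $P(k,k;\ 1,1)$, a readout with FNN $F$ returns $F(y)$ or $F(2ky)$, both $O(k)$. Two of the above Sum layers followed by $\operatorname{avg}$ return $k^2$. In both cases the network misses the target as $k\to\infty$. ∎

### Proofs for Section 4

**Lemma 4.1.** *On a rational input $y(c)$, an FNN eventually agrees with one affine map.*

*Proof.* We show, in topological order, that the value of every node is eventually a fixed affine function of $y(c)$. This is clear for input nodes. At any other node, the value before activation is eventually $\alpha(y(c))$ for some affine $\alpha$. This is a rational function of $c$, so its sign is eventually constant. Hence the node's value is eventually $\alpha(y(c))$ or eventually $0$. ∎

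**Lemma 4.2.** *Eventually, every vertex of class $i$ holds $x_i=a_i+z_ib_i+d_iq_i$.*

*Proof.* We use induction on the layers, for all classes together. Initially, (1) holds with $a_i=0$, $b_i=1$ and $q_i=0$.

Suppose (1) holds before a layer. Then every $x_j$ is a polynomial. A vertex of class $i$ receives $\sum_j n_jx_j$, where $j$ ranges over the adjacent classes. Since $d_i$ divides each of these $n_j$, the sum equals $d_is_i$ for a polynomial $s_i$. The input to the layer's FNN is thus eventually the polynomial
$$(x_i,\ d_is_i)=(a_i,0)+z_i\,(b_i,0)+d_i\,(q_i,s_i).$$
By Lemma 4.1, with $W$ and $w$ depending on the class and the layer, the output is eventually
$$\big(W(a_i,0)+w\big)+z_i\,W(b_i,0)+d_i\,W(q_i,s_i),$$
which again has the form (1). ∎

**Lemma 4.3.** *If $h=O(1)+\lambda c^2p$ with $\lambda\ge1/3$, and $f/c\to1$, then $h$ misses $f$.*

*Proof.* If $p=0$, then $h$ is bounded and $h/f\to0$. Otherwise $|p|$ is eventually bounded away from zero, so $|h|=\Omega(c^2)$ and $|h/f|\to\infty$. The relative error $|h/f-1|$ therefore tends to $1$ or to $\infty$. Since $f\to\infty$, the additive error tends to $\infty$. ∎

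**Theorems 4.4 and 4.7.** *Every Sum-GNN misses the value $c$ at $u$, along $A_{c^2,c}$ and along $C_{c^2,c}$.*

*Proof.* In both families $z_1$ is constant and $d_1=c^2$. By (1), the output at $u$ is eventually a constant plus $c^2q_1$. Apply Lemma 4.3. ∎

**Theorems 4.5 and 4.8.** *Every Sum-GNN with a readout misses the stated target along $B_{c^2,c}$, $D_{c^2,c}$ and $E_{c^2,c}$.*

*Proof.* Let $M$ be the largest class size and $n$ the number of vertices, so that $M\le n\le3M$. Substituting $k=c^2$ gives:

| Family | $n_i$ | $z_i$ | $M$ | $n_id_i$ | Target $f$ |
|---|---|---|---|---|---|
| $B$ | $c^4,\ c^2$ | $0,\ c$ | $c^4$ | $c^6,\ c^6$ | $c^3/(c^2+1)$ |
| $D$ | $c^4,\ c^6,\ c^3$ | $0,\ 0,\ 1$ | $c^6$ | $c^{10},\ c^9,\ c^9$ | $(c^4+c^3)/(c^3+c+1)$ |
| $E$ | $c^3,\ c^2$ | $1,\ 1$ | $c^3$ | $c^5,\ c^5$ | $c^2/(c+1)$ |

In every row we have $f/c\to1$ and, for all $i$,
$$c^2\mid n_i,\qquad c^2M\mid n_id_i,\qquad 0\le n_iz_i\le M.$$

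By (1) and the first relation, the sum $\sum_i n_ix_i$ of the final features is $c^2$ times a polynomial. By (1) and the other two relations, their mean is
$$\frac1n\sum_i n_ix_i=\sum_i\frac{n_ia_i+n_iz_ib_i}{n}+\frac1n\sum_i n_id_iq_i=O(1)+\frac Mn\,c^2p$$
for a polynomial $p$.

In either case, the readout's FNN eventually receives a rational function of the form $O(1)+\lambda c^2p$, with $\lambda=1$ or $\lambda=M/n\ge1/3$. By Lemma 4.1 it eventually returns $O(1)+\lambda c^2\,Wp$. Apply Lemma 4.3. ∎

**Corollaries 4.6 and 4.9.** *For idempotent $g$, Sum-GNNs do not subsume the stated classes.*

*Proof.* It remains to compute the targets exactly. The following two-layer networks do so. Here $x$ is a vertex's current feature and $s$ is its aggregate, and features are listed by class.

| Family | Layer 1 | Features | Layer 2, using $g$ | Features |
|---|---|---|---|---|
| $A,B$ | $g$: $\ x+1$ | $1,\ c+1$ | $s-1$ | $c,\ 0$ |
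| $C$ | Sum: $\ s$ | $k,\ c+1,\ k$ | $s-1$ | $c,\ k-1,\ c$ |
| $D$ | Sum: $\ s+1$ | $1,\ kc+1,\ 1$ | $s-1$ | $kc,\ 0,\ kc$ |
| $E$, $c\ge2$ | Sum: $\ s$ | $k,\ kc$ | $\operatorname{ReLU}(x-s)-\operatorname{ReLU}(x-2s)$ | $0,\ k$ |

The value of $g$ is used only on copies of a single positive integer. On $A$ and $C$ the output at $u$ is $c$. On $B$, $D$ and $E$ the mean of the outputs is, respectively,
$$\frac{kc}{k+1},\qquad\frac{(k^2+kc)kc}{k^3+k^2+kc},\qquad\frac{k}{c+1}.$$
So the function computed by each network satisfies the hypothesis of the corresponding theorem, and Sum-GNNs do not approximate it. ∎
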